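# A One-Supermartingale Proof of the Generalization Bound for the Mixture of Online and Offline Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Mixture of Online and Offline Experts (MOOE) of Zhao, Cao and Wan, which uses exponential weights to combine predictors from past intervals of a time series with online gradient descent on the current interval. Their main theorem bounds the excess risk of the averaged prediction with high probability. We prove a sharper bound by applying Markov's inequality once, to a product formed from the normalizing constants of the weights. The proof uses no empirical minimizer, Rademacher complexity, regret bound for the mixture, or separate online-to-batch conversion. We also make explicit two conditions that the original proof uses, and show that the theorem is false if either is dropped.

## Introduction

A mixture of experts normalizes its weights after every sample. Do the normalizing constants already show that the mixture generalizes? For MOOE they do, by an argument of a few lines.

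The main result of Zhao, Cao and Wan (2025), cited below as ZCW, is their Theorem 3, a generalization error bound of order $1/\sqrt T$. Their proof compares the output with an empirical minimizer, and then compares that minimizer with the optimum. It uses two concentration inequalities in Hilbert space, a Rademacher generalization bound, a contraction lemma for smooth losses, and a spectral estimate based on the Khintchine–Kahane and Rosenthal–Young inequalities.

The shortest alternative we know is assembled from three standard results: the regret of gradient descent, the regret of exponential weights, and online-to-batch conversion through the Hoeffding–Azuma inequality. Written out, it runs two exponential arguments over the $T$ rounds. One concerns the weights. The other concerns an auxiliary martingale with its own Chernoff parameter.

We replace these two arguments with one. Hoeffding's lemma is applied to the random expert and the next sample *jointly*, so the weight update supplies the supermartingale and its learning rate serves as the Chernoff parameter. The only other ingredient is the usual telescoping estimate for gradient descent. Both ingredients are proved below.

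One qualification is necessary. ZCW define $D$ as a bound on the inputs, but their proof also uses it as a bound on the diameter of the domain. They further use a gradient bound, their Eq. (3), that does not follow from smoothness on the domain alone. We assume that gradient bound. We then prove their inequality, with their constants and step sizes, whenever the diameter is at most $9D$. We prove the same inequality for every diameter when $D$ is replaced by $\max\{R,D\}$ in the step size, where $R$ bounds the norm of the parameters. Proposition 1 shows that the unqualified statement is false.

## Related Work

### Learning Theory for Sequential Predictors

High-probability online-to-batch conversion for bounded convex losses is due to Cesa-Bianchi, Conconi and Gentile (2004). See van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023) for later developments. That route already avoids the empirical minimizer, and it gives a confidence term of order $\sqrt{\ln(1/\delta)}$. Ours is of order $\ln(1/\delta)$, as is that of ZCW.

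Telescoping normalizing constants to bound a risk goes back to Barron (1987). Juditsky, Rigollet and Tsybakov (2008) and Audibert (2009) use it for bounds in expectation under general losses. Closest to our argument is Walker (2004, proof of Theorem 4), who bounds the conditional expectation of the square root of a Bayesian normalizing constant and then applies Markov's inequality. We adapt that device to bounded losses and an expert that changes over time. Chakraborty and Ma (2026) also combine a pathwise bound on multiplicative weights with an exponential supermartingale, for a different learning problem.

### Regret Analysis

The use of Hoeffding's lemma over the experts alone is the classical analysis of exponential weights (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Lemma 1 below is the argument of Zinkevich (2003). ZCW quote it from Hazan (2016, Theorem 3.1), where $D$ bounds the diameter. This is how the diameter condition enters their proof.

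## Problem Statement

The time series consists of completed offline intervals, each of length $B$, followed by an online interval with $T\le B$ samples. Nothing is assumed about the distributions of the offline intervals. Logarithms are natural.

**Assumption 1.** The online samples $(\mathbf x_t,y_t)$, $t\in[T]$, are i.i.d. from $\mathcal D$ and independent of the experts available when the interval begins. The inputs lie in a Hilbert space and satisfy $\|\mathbf x_t\|\le D$. The eigenvalues of $\mathbb E[\mathbf x\mathbf x^\top]$ are denoted by $\lambda_i$.

**Assumption 2.** The domain $\mathcal W$ is closed and convex, and $\|\mathbf w\|\le R$ on $\mathcal W$. Its diameter is denoted by $d$, so $d\le2R$.

**Assumption 3.** On $\mathcal W$, each loss $f_t(\mathbf w)=l(\langle\mathbf w,\mathbf x_t\rangle,y_t)$ is convex and differentiable, takes values in $[0,1]$, and satisfies
$$\|\nabla f_t(\mathbf w)\|\le2\sqrt\beta. \tag{1}$$

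Inequality (1) is the gradient bound in Eq. (3) of ZCW, and we need no other form of smoothness. It holds whenever $f_t$ is also nonnegative and $\beta$-smooth on the whole space. Indeed, for $\mathbf w\in\mathcal W$ and $\mathbf g=\nabla f_t(\mathbf w)$,
$$0\le f_t(\mathbf w-\mathbf g/\beta)\le1-\|\mathbf g\|^2/(2\beta).$$
This is the self-bounding property used by Srebro, Sridharan and Tewari (2010).

The risk is $L_{\mathcal D}(\mathbf w)=\mathbb E f_1(\mathbf w)$, and $\mathbf w^*$ minimizes it over $\mathcal W$.

## Mixture of Online and Offline Experts

We recall the algorithm of ZCW. In round $t$ it holds $K$ experts $\mathbf w_t^1,\dots,\mathbf w_t^K\in\mathcal W$.

### Meta Expert

The prediction is $\mathbf w_t=\sum_k\alpha_t^k\mathbf w_t^k$, and the final output is $\overline{\mathbf w}=\frac1T\sum_t\mathbf w_t$. The initial weights are
$$\alpha_1^k=\frac{K+1}{(K+1-k)(K+2-k)K}.$$
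They sum to one, and $\alpha_1^K\ge\frac12$. With $\nu=4\sqrt{(\ln K)/T}$, the update is
$$\alpha_{t+1}^k=\frac{\alpha_t^ke^{-\nu f_t(\mathbf w_t^k)}}{Z_t},\qquad Z_t=\sum_{k=1}^K\alpha_t^ke^{-\nu f_t(\mathbf w_t^k)}. \tag{2}$$

### Offline Expert

The first $K-1$ experts stay fixed during the online interval. When the interval is complete, a new offline expert $\mathbf w^K$ is obtained by minimizing $L_{\widetilde{\mathcal S}}+\frac\gamma2\Omega$ over $\mathcal W$. Here $L_{\widetilde{\mathcal S}}=\frac1B\sum_{t\le B}f_t$, $\Omega(\mathbf w)=\|\mathbf w-\mathbf w_B\|^2$ and $\gamma>0$. The generalization bound does not depend on this rule.

### Online Expert

The last expert starts anywhere in $\mathcal W$ and follows projected gradient descent:
$$\mathbf w_{t+1}^K=\Pi_{\mathcal W}\big[\mathbf w_t^K-\eta_t\nabla f_t(\mathbf w_t^K)\big],\qquad\eta_t=\frac{\rho}{\sqrt{\beta t}}.$$
ZCW take $\rho=D$. We allow any $\rho>0$ and put
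$$A=\Big(\frac{d^2}{2\rho}+4\rho\Big)\sqrt\beta.$$
In particular, $A\le6D\sqrt\beta$ when $\rho=D$ and $d\le2D$.

## Theoretical Guarantees

Assumptions 1–3 are in force except in Proposition 1. All proofs are in the appendix.

### Regret Bound

Only the regret of the online expert is needed.

**Lemma 1.** *For every $\mathbf u\in\mathcal W$,*
$$\sum_{t=1}^T\big(f_t(\mathbf w_t^K)-f_t(\mathbf u)\big)\le A\sqrt T.$$

### Generalization Error Bound

**Theorem 1.** *For all $K,T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$L_{\mathcal D}(\overline{\mathbf w})-L_{\mathcal D}(\mathbf w^*)\le\frac{A+\sqrt{\ln K}+\ln(3/\delta)}{\sqrt T}.$$

A comparison of constants gives the main theorem of ZCW.

**Corollary 1 (ZCW, Theorem 3).** *Suppose that (a) $\rho=D$ and $d\le9D$, or (b) $\rho=\max\{R,D\}$. Then, with probability at least $1-\delta$,*
$$\begin{aligned}
L_{\mathcal D}(\overline{\mathbf w})-L_{\mathcal D}(\mathbf w^*)\le{}&\frac{(12\beta R^2+4R\sqrt\beta)\log(16/\delta)}{T}\\
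&+\frac{28R\sqrt\beta\log^{3/2}(64T)}{T}\Bigg(\sqrt{\sum_{i\ge1}(TD^2\wedge e\lambda_i)}+D\sqrt e\Bigg)\\
&+\frac{\big(6(R+D)\sqrt\beta+2\big)\sqrt{\log(16/\delta)}+4\log(8/\delta)+\sqrt{\ln K}}{\sqrt T}.
\end{aligned}\tag{3}$$
*The inequality remains true with the first two terms deleted.*

Thus the spectrum of the inputs plays no role in the guarantee. The conditions on the diameter and the gradient, however, cannot be removed.

**Proposition 1.** *Let $\rho=D$ and $K=2$, and fix $\delta$. There are two sequences of problems, indexed by $T$ and satisfying Assumptions 1–5 of ZCW, for which the right side of (3) tends to $0$ while the excess risk exceeds $1/10$ with probability tending to $1$. The first satisfies (1). The second satisfies $d\le9D$.*

### Parameter Convergence and Regret of the Mixture

The parameter bound and the regret bound in Theorems 1 and 2 of ZCW are not needed above, but they also follow quickly.

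**Proposition 2.** *For every $\gamma>0$ and $\mathbf u\in\mathcal W$,*
$$\|\mathbf w^K-\mathbf w^*\|^2\le2\Omega(\mathbf w^*)+\frac4\gamma\sum_k\alpha_B^kL_{\widetilde{\mathcal S}}(\mathbf w_B^k),$$
$$\sum_{t=1}^T\big(f_t(\mathbf w_t)-f_t(\mathbf u)\big)\le A\sqrt T+\tfrac34\sqrt{T\ln K}.$$

The first inequality implies their parameter bound. The second implies their regret bound when $\rho=D$ and $d\le2D$. We do not address the additional condition on $K$ in their Theorem 2, which has no bearing on (3).

## Conclusion

The generalization bound of MOOE follows from two facts about its normalizing constants. Their product cannot be small, because the online expert starts with at least half of the weight and has low regret. Each of them is small on average when the current prediction has high risk. Markov's inequality combines these facts into a bound smaller than the last term of the original one.

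## References

Audibert, J.-Y. 2009. Fast learning rates in statistical inference through aggregation. *Annals of Statistics* 37(4).

Barron, A. R. 1987. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer.

Cesa-Bianchi, N.; Conconi, A.; and Gentile, C. 2004. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory* 50(9).

Cesa-Bianchi, N.; and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

Chakraborty, C.; and Ma, C. 2026. The statistical benefits of multiple responses for learning from demonstrations. arXiv:2609.33291.

Hazan, E. 2016. Introduction to online convex optimization. *Foundations and Trends in Optimization* 2(3–4).

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301).

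Juditsky, A.; Rigollet, P.; and Tsybakov, A. B. 2008. Learning by mirror averaging. *Annals of Statistics* 36(5).

Srebro, N.; Sridharan, K.; and Tewari, A. 2010. Smoothness, low noise and fast rates. In *NIPS*.

van der Hoeven, D.; Zhivotovskiy, N.; and Cesa-Bianchi, N. 2023. High-probability risk bounds via sequential predictors. arXiv:2308.07588.

Walker, S. 2004. New approaches to Bayesian consistency. *Annals of Statistics* 32(5).

Zhao, Z.; Cao, L.; and Wan, Y. 2025. Mixture of online and offline experts for non-stationary time series. In *AAAI*. arXiv:2202.05996 (first version 2022).

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.

## Appendix: Proofs

We use Hoeffding's lemma (Hoeffding 1963): for a random variable $X\in[0,1]$ and real $s$,
$$\mathbb Ee^{sX}\le e^{s\mathbb EX+s^2/8}. \tag{4}$$
To verify it, note that $\ln\mathbb Ee^{sX}$ has value $0$ and derivative $\mathbb EX$ at $s=0$. Its second derivative is the variance of $X$ under a tilted law, which is at most $1/4$.

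### Proof of Lemma 1

Let $a_t=\|\mathbf w_t^K-\mathbf u\|^2\in[0,d^2]$ and $\mathbf g_t=\nabla f_t(\mathbf w_t^K)$. Projection does not increase the distance to $\mathbf u$, so (1) gives
$$a_{t+1}\le a_t-2\eta_t\langle\mathbf g_t,\mathbf w_t^K-\mathbf u\rangle+4\beta\eta_t^2.$$
By convexity,
$$f_t(\mathbf w_t^K)-f_t(\mathbf u)\le\frac{a_t-a_{t+1}}{2\eta_t}+2\beta\eta_t.$$
With $1/\eta_0=0$, the sum of the right sides is at most
$$\sum_{t=1}^T\frac{a_t}2\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)+2\rho\sqrt\beta\sum_{t=1}^T\frac1{\sqrt t}\le\frac{d^2}{2\eta_T}+4\rho\sqrt{\beta T}=A\sqrt T.\qquad\square$$

### Proof of Theorem 1

If $K=1$, the algorithm does not depend on $\nu$, so we may take $\nu=2/\sqrt T$. In all cases, then, $2\le\nu\sqrt T\le2+4\sqrt{\ln K}$. Put
$$Q_t=Z_te^{\nu f_t(\mathbf w^*)},\qquad\Delta_t=L_{\mathcal D}(\mathbf w_t)-L_{\mathcal D}(\mathbf w^*).$$

Unrolling (2) gives $1\ge\alpha_{T+1}^K\ge\frac12\prod_t\big(e^{-\nu f_t(\mathbf w_t^K)}/Z_t\big)$. Hence, by Lemma 1,
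$$\prod_{t=1}^TQ_t\ge\tfrac12e^{-\nu A\sqrt T}. \tag{5}$$

Let $\mathbb E_t$ denote expectation given everything before the $t$-th sample. Given that past, draw $k$ from $\alpha_t$ independently of the sample. The loss $X=f_t(\mathbf w_t^k)$ lies in $[0,1]$, has mean at least $L_{\mathcal D}(\mathbf w_t)$ by convexity, and satisfies $\mathbb E_te^{-\nu X}=\mathbb E_tZ_t$. The Cauchy–Schwarz inequality and (4) give
$$\big(\mathbb E_t\sqrt{Q_t}\big)^2\le\mathbb E_te^{-\nu X}\cdot\mathbb E_te^{\nu f_t(\mathbf w^*)}\le e^{-\nu\Delta_t+\nu^2/4}.$$

Since $\Delta_t$ is determined by the past, each factor of
$$M=\prod_{t=1}^T\sqrt{Q_t\,e^{\nu\Delta_t-\nu^2/4}}$$
has conditional mean at most $1$. Thus $\mathbb EM\le1$, and Markov's inequality gives $M\le1/\delta$ with probability at least $1-\delta$. On this event, taking logarithms and using (5),
$$\sum_{t=1}^T\Delta_t\le A\sqrt T+\frac{\nu T}4+\frac2\nu\ln\frac{\sqrt2}\delta\le\sqrt T\Big(A+\sqrt{\ln K}+\frac12+\ln\frac{\sqrt2}\delta\Big).$$
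Finally, $\frac12+\ln\sqrt2<\ln3$, and $L_{\mathcal D}(\overline{\mathbf w})-L_{\mathcal D}(\mathbf w^*)\le\frac1T\sum_t\Delta_t$ by convexity. $\square$

### Proof of Corollary 1

We have $\ln(3/\delta)\le4\log(8/\delta)$ and $6\sqrt{\log(16/\delta)}\ge9$. It therefore suffices to show $A\le9(R+D)\sqrt\beta$. In case (a), $d^2/(2D)\le9d/2\le9R$, so $A\le(9R+4D)\sqrt\beta$. In case (b), $d\le2\rho$, so $A\le6\rho\sqrt\beta\le6(R+D)\sqrt\beta$. $\square$

This completes the proof of the main theorem. The remaining proofs concern the two supplementary propositions.

### Proof of Proposition 1

Work in one dimension with $x\equiv1$, $D=\lambda_1=1$ and $\mathcal W=[-R,R]$. Let both experts start at $-R$. For either loss below, MOOE reaches this state if it is initialized at $-R$, sees only the label $-1$ in its first interval, and uses a warm start. The offline expert stays at $-R$, so $w_t\le w_t^K$.

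*Large diameter.* Take $R=T$, $y\equiv1$, $l(z,y)=(z/R-y)^2/4$ and $\beta=1/(2R^2)$. The loss is convex and $\beta$-smooth. On $\mathcal W$ it lies in $[0,1]$ and satisfies $|f_t'|\le1/R$, so (1) holds. The online expert travels at most $\sum_t\eta_t/R\le2\sqrt{2T}=o(R)$. Hence $\overline w/R\to-1$, and the excess risk tends to $1$. Since $R\sqrt\beta$ is constant, the right side of (3) is $O(T^{-1/2})$.

*Large gradient.* Take $R=1$, $l(z,y)=(1-yz)/2$, and $y\in\{-1,1\}$ with $\mathbb P(y=1)=3/4$. The loss lies in $[0,1]$ on $\mathcal W$. It is affine, and hence $\beta$-smooth with $\beta=1/(16T)$. Then $\eta_t\ge4$, so $w_{t+1}^K=y_t$ and $\overline w\le\frac1T\sum_{t<T}y_t$. This upper bound tends to $1/2$ in probability. The excess risk is $(1-\overline w)/4$, so it exceeds $1/10$ with probability tending to $1$. The right side of (3) is again $O(T^{-1/2})$. $\square$

### Proof of Proposition 2

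Compare the regularized objective at $\mathbf w^K$ and at $\mathbf w_B$. Nonnegativity and convexity give
$$\frac\gamma2\Omega(\mathbf w^K)\le L_{\widetilde{\mathcal S}}(\mathbf w_B)\le\sum_k\alpha_B^kL_{\widetilde{\mathcal S}}(\mathbf w_B^k).$$
The first claim follows from $\|\mathbf w^K-\mathbf w^*\|^2\le2\Omega(\mathbf w^*)+2\Omega(\mathbf w^K)$.

For $K=1$, the second claim is Lemma 1. For $K\ge2$, apply (4) to the random expert alone and use convexity to get $\ln Z_t\le-\nu f_t(\mathbf w_t)+\nu^2/8$. The derivation of (5) holds with any $\mathbf u$ in place of $\mathbf w^*$. Together these give
$$\sum_{t=1}^T\big(f_t(\mathbf w_t)-f_t(\mathbf u)\big)\le A\sqrt T+\frac{\nu T}8+\frac{\ln2}\nu\le A\sqrt T+\tfrac34\sqrt{T\ln K}.\qquad\square$$
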